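# On the stability of strong convergence in the method of alternating resolvents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hundal's example shows that alternating projections, and hence alternating resolvents, may converge weakly but not strongly. We determine when strong convergence is stable. Let $A$ and $B$ be maximal monotone operators on a Hilbert space with a common zero, and let the parameters be bounded away from zero. We give a compactness condition, transversal to the solution set, that implies strong convergence. Whenever it fails, adding to $B$ an arbitrarily small gradient of a smooth convex function destroys strong convergence without changing the solution set. If $B$ is the normal cone of a closed convex set $D$, the same condition is necessary and sufficient for strong convergence on all closed convex subsets of $D$ that contain the solution set. For finite-dimensional or affine solution sets, this gives a converse to the bounded regularity theorem of Bauschke and Borwein. If the solution set may shrink, we prove that $D$ contains a counterexample of Hundal's type unless a compactness condition or an algebraic interior point condition holds.

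*MSC:* 47H05; 47J25; 47H09

*Keywords:* Alternating projections; Bounded regularity; Maximal monotone operator; Resolvent operator; Strong convergence

## 1. Introduction and preliminaries

Throughout, $H$ is a real Hilbert space and $\mathbb B_R=\{x\in H:\|x\|\le R\}$. The arrows $\to$ and $\rightharpoonup$ stand for strong and weak convergence. If $M$ is a maximal monotone operator on $H$ and $\lambda>0$, then the resolvent $J^M_\lambda=(I+\lambda M)^{-1}$ and its complement $I-J^M_\lambda$ are firmly nonexpansive maps on $H$. The *residual*
$$r_M(x)=\|x-J^M_1x\|$$
vanishes precisely on $M^{-1}(0)$. For the normal cone $N_D$ of a nonempty closed convex set $D$, every resolvent is the projection $P_D$, and the residual is the distance $d(\cdot,D)$. We write $\operatorname{cone}S$ for the set of nonnegative linear combinations of elements of $S$. Background can be found in [1].

We fix maximal monotone operators $A,B$ whose *solution set* $F=A^{-1}(0)\cap B^{-1}(0)$ is nonempty, and put $r=r_A+r_B$. The method of alternating resolvents is
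$$y_n=J^A_{\beta_n}(x_n+e_n),\qquad x_{n+1}=J^B_{\gamma_n}(y_n+e'_n),\qquad n\ge0. \tag{1}$$
The parameters are arbitrary but fixed, subject to $\beta_n,\gamma_n\ge b$ for some $b\in(0,1]$. An *orbit* of $(A,B)$ is a sequence $(x_n)$ generated by (1) with $e_n=e_n'=0$.

For normal cones, (1) is the method of alternating projections. It converges strongly for two subspaces [2] and weakly for two convex sets [3]. Hundal [4] showed that strong convergence can fail. His construction was simplified in [5,6], and recently by Bauschke and Tung [7]. Related examples exist for firmly nonexpansive maps [8], gradient flows [9], the proximal point algorithm [10] and the Douglas–Rachford method [11].

Boikanyo and Moroşanu [12] proved that (1) converges weakly to a point of $F$ when the errors are summable. They observed that the convergence is strong if one operator is strongly monotone or has a compact resolvent. For the general case they modified the method by adding an anchor.

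This leaves the question of which pairs need no modification. The known sufficient conditions rest on symmetry [2,13], or on interior points, compactness and regularity [14]. The known counterexamples are special constructions, and say nothing about a pair given in advance.

Call a bounded sequence $(z_k)$ *approximating* if $r(z_k)\to0$. Call it *transversal at* $p\in F$ if, in addition, $z_k\rightharpoonup p$ and
$$\langle z_k-p,z-p\rangle\to0\quad\text{uniformly for } z \text{ in bounded subsets of }F.$$
We consider three conditions on the pair $(A,B)$.

- **(C)** Every approximating sequence has a strongly convergent subsequence.
- **(R)** Every approximating sequence satisfies $d(z_k,F)\to0$.
- **(T)** Every sequence that is transversal at some point of $F$ converges strongly.

For normal cones, (R) is the bounded regularity of Bauschke and Borwein [14], who proved that it yields strong convergence. Both (C) and (R) imply (T).

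We show that (T) is the exact condition for stable strong convergence. It implies that (1) converges strongly under summable errors (Theorem 1). If it fails, an arbitrarily small smooth convex perturbation of $B$ destroys strong convergence while leaving $F$ unchanged (Theorem 2). If the perturbation need only keep one solution, the exact condition is (C) (Theorem 3).

For $B=N_D$, condition (T) is equivalent to strong convergence for every closed convex constraint set between $F$ and $D$ (Theorem 4). It coincides with (R) when $F$ is finite-dimensional or affine. If $F$ may shrink, then $D$ contains a counterexample unless (C) or an interior point condition holds (Theorem 5).

These theorems do not characterize strong convergence for a single unperturbed pair. Two subspaces at zero angle violate (T), and von Neumann's theorem still applies to them. What we prove is that such convergence is always unstable. The perturbations we construct depend on the given parameters.

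The closest earlier result known to us is due to Kopecká [15]. Given three or more subspaces that almost share an orthonormal sequence, she finds smaller subspaces and an order of projections whose product diverges in norm. We borrow her idea of placing a counterexample along such a sequence. The chain of quarter circles used below, lifted by rapidly decreasing heights, is Hundal's [4], and widely separated time scales already appear in Baillon's example [9]. Since our operators are arbitrary, the iterates cannot be computed, and we control them by a shadowing argument. A different notion of stability, in which the sets change at each step, is studied in [16].

## 2. Preliminary lemmas

We first record some properties of residuals and orbits.

**Lemma 1.** *Let $M$ be maximal monotone.*

(i) *For $\lambda>0$, $\ \min\{1,\lambda\}\,r_M(x)\le\|x-J^M_\lambda x\|\le\max\{1,\lambda\}\,r_M(x)$.*

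(ii) *The function $r_M$ is $1$-Lipschitz, and $r_M(x)\le\|v\|$ for $v\in Mx$. If $x_k\rightharpoonup x$ and $r_M(x_k)\to0$, then $0\in Mx$.*

(iii) *If $x$ is a convex combination of finitely many points $z_i$ with $r_M(z_i)\le\sigma$ and $\|z_i-x\|\le R$, then $r_M(x)\le\sigma+\sqrt{R\sigma}$.*

**Proof.** (i) Put $a=(x-J^M_\lambda x)/\lambda$ and $c=x-J^M_1x$. Monotonicity gives $\langle a-c,c-\lambda a\rangle\ge0$, whence $(\|a\|-\|c\|)(\lambda\|a\|-\|c\|)\le0$. So $\lambda\|a\|$ lies between $\|c\|$ and $\lambda\|c\|$.

(ii) This is standard. It follows from the nonexpansivity of $J^M_1$ and $I-J^M_1$, and from the sequential weak-strong closedness of the graph of $M$.

(iii) Let $Q=I-J^M_1$ and $x=\sum\mu_iz_i$. Averaging the inequalities $\|Qx-Qz_i\|^2\le\langle Qx-Qz_i,x-z_i\rangle$ gives $\sum\mu_i\|Qx-Qz_i\|^2\le R\sigma$. Hence $\|Qx-Qz_i\|\le\sqrt{R\sigma}$ for some $i$. □

For integers $\nu\ge0$, put $\Lambda(\nu)=1+\sum_{n<\nu}(2+\beta_n+\gamma_n)$.

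**Lemma 2.** *Let $(x_n)$ be an orbit of $(A,B)$.*

(i) *For $z\in F$, the sequence $(\|x_n-z\|)$ is nonincreasing, and $b^2\sum_n r_A(x_n)^2\le\|x_0-z\|^2$.*

(ii) *For $q\in H$ and $m\le n\le\nu$, $\ \|x_n-q\|\le\|x_m-q\|+\Lambda(\nu)\,r(q)$.*

(iii) *The sequence $(x_n)$ is transversal at some $p\in F$.*

**Proof.** For $z\in F$, firm nonexpansivity gives
$$\|x_{n+1}-z\|^2+\|x_n-y_n\|^2+\|y_n-x_{n+1}\|^2\le\|x_n-z\|^2 .$$
Together with Lemma 1, this proves (i) and shows that $r(x_n)\to0$. Part (ii) follows from nonexpansivity and Lemma 1(i).

By [12, Theorem 1], $(x_n)$ converges weakly to some $p\in F$. Translate so that $p=0$, and put $\alpha_m=\frac12(\|x_m\|^2-\lim_n\|x_n\|^2)$. Then $\alpha_m\to0$. Expanding $\|x_n-z\|^2\le\|x_m-z\|^2$ gives
$$\langle x_m,z\rangle\le\langle x_n,z\rangle+\alpha_m\qquad(m\le n,\ z\in F). \tag{2}$$
Letting $n\to\infty$, we get $\langle x_m,z\rangle\le\alpha_m$ for all $z\in F$. This is a uniform upper bound.

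For the lower bound, suppose that $\langle x_{n_k},z_k\rangle\le-\delta<0$, where $n_k\to\infty$ and $(z_k)\subset F$ is bounded. We may assume that $z_k\rightharpoonup z$. Apply (2) with $n_k$ and $z_k$, and let $k\to\infty$. This gives $\langle x_m,z\rangle\le\alpha_m-\delta$ for every $m$. Letting $m\to\infty$ yields $0\le-\delta$, a contradiction. □

Let $\Phi$ be the class of convex functions $\varphi:H\to[0,\infty)$ with Lipschitz gradient. Let $\Phi_\varepsilon$ consist of those $\varphi\in\Phi$ that are of class $C^\infty$ and satisfy $\|\nabla\varphi\|\le\varepsilon$ and $\|\nabla^2\varphi\|\le\varepsilon$ on all of $H$. For $\varphi\in\Phi$, the operator $B+\nabla\varphi$ is maximal monotone.

**Lemma 3.** *Let $\varphi\in\Phi$ vanish at some $p\in F$, and put $B'=B+\nabla\varphi$. Then $(A,B')$ has solution set $F\cap\varphi^{-1}(0)$, and each of its approximating sequences is approximating for $(A,B)$.*

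**Proof.** Let $(z_k)$ be bounded with $r_{B'}(z_k)\to0$, and put $u_k=J^{B'}_1z_k$. Then $z_k-u_k=v_k+\nabla\varphi(u_k)$ with $v_k\in Bu_k$. By convexity and monotonicity,
$$\varphi(u_k)\le\langle\nabla\varphi(u_k),u_k-p\rangle\le\langle z_k-u_k,u_k-p\rangle\to0 .$$
If $\nabla\varphi$ is $L$-Lipschitz, then $\|\nabla\varphi\|^2\le2L\varphi$, because $\varphi\ge0$. Hence $v_k\to0$, and $r_B(z_k)\to0$ by Lemma 1(ii).

Applied to constant sequences, this argument shows that solutions of $(A,B')$ lie in $F\cap\varphi^{-1}(0)$. The reverse inclusion holds because $\nabla\varphi=0$ wherever $\varphi=0$. □

Our counterexamples start from the following normalized situation.

**(N)** We have $0\in F$, and $G$ denotes either $F$ or $\{0\}$. There are unit vectors $h_m\rightharpoonup0$ with $r(2h_m)\to0$ and $\omega(h_m)\to0$, where
$$\omega(h)=\sup\{|\langle h,z\rangle|:z\in G\cap\mathbb B_1\}.$$
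If $B=N_D$, then also $2h_m\in D$.

**Lemma 4.** *If (T) fails, then (N) holds with $G=F$ after a translation and a dilation. If (C) fails, the same is true with $G=\{0\}$.*

**Proof.** In both cases there is an approximating sequence $z_m\rightharpoonup p\in F$ that does not converge strongly. In the first case it is transversal at $p$. If $B=N_D$, we may replace $z_m$ by $P_Dz_m$. Passing to a subsequence, we have $\|z_m-p\|\ge2\rho$ for some $\rho\in(0,1]$.

Replace each operator $M$ by $x\mapsto\rho^{-1}M(p+\rho x)$. The map $x\mapsto p+\rho x$ carries the new orbits to the old ones. In the new coordinates, $p=0$ and $\|z_m\|\ge2$. Put $h_m=z_m/\|z_m\|$. Since $2h_m$ lies on the segment $[0,z_m]$, Lemma 1(iii) gives $r(2h_m)\to0$. The other requirements are immediate. □

A perturbation $\varphi\in\Phi_\varepsilon$ of the normalized pair corresponds to the perturbation $\rho^2\varphi((\cdot-p)/\rho)\in\Phi_\varepsilon$ of the original pair. So nothing is lost by normalizing.

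We shall use two consequences of (N). First, $\omega$ is a continuous seminorm, and $|\langle h,z\rangle|\le\omega(h)\max\{1,\|z\|\}$ for $z\in G$. Second, every finite-dimensional subspace $V$ satisfies $P_Vh_m\to0$. Hence
$$\text{for large }m,\ h_m\text{ is arbitrarily close to a unit vector orthogonal to }V. \tag{3}$$

Next we describe the path that the orbits will follow. Given an orthonormal sequence $(f_k)_{k\ge1}$, put $E_k=\{2^k,\dots,2^{k+1}-1\}$ and $\theta_k=\pi/2^{k+1}$. For $j=2^k+i\in E_k$, define
$$w_j=\cos(i\theta_k)f_k+\sin(i\theta_k)f_{k+1},\qquad d_j=w_j-w_{j+1},\qquad\delta_j=2^{-j}. \tag{4}$$
Thus $j$ runs over the integers $j\ge2$. The unit vectors $w_j$ move along the quarter circles from $f_k$ to $f_{k+1}$, and $w_j\rightharpoonup0$. For $j\in E_k$, the point $w_j$ is a convex combination of $0$, $2f_k$ and $2f_{k+1}$, and $d_j\in\operatorname{span}\{f_k,f_{k+1}\}$. Moreover,
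$$\|d_j\|\le1,\qquad\sum_{j\in E_k}\|d_j\|\le\frac\pi2,\qquad\sum_j\|d_j\|^2<\infty, \tag{5}$$
$$\langle d_j,w_i\rangle\le\tfrac12\|d_j\|^2\qquad(i\ge j). \tag{6}$$
Indeed, (5) follows from $\|d_j\|\le\theta_k$. Equality holds in (6) for $i=j$, and for $i>j$ the left side is nonpositive. On the same quarter circle this is because the cosine decreases. On the next one it is because $\langle d_j,f_{k+1}\rangle\le0$, and on later ones the product is zero.

**Lemma 5 (Shadowing).** *Let $\eta_j\ge0$ be summable, and let $(x_n)\subset\mathbb B_2$. Suppose there are integers $0\le n_2<n_3<\cdots$ such that, for all $j\ge2$,*
$$\langle x_{n_j},d_j\rangle\le\eta_j, \tag{7}$$
$$\|x_n-w_j\|\le\|x_m-w_j\|+\eta_j\qquad(0\le m\le n\le n_j). \tag{8}$$
*If $s:=\|x_0-w_i\|^2+8\sum_{j\ge i}\eta_j<1$ for some $i$, then*
$$\liminf_n\|x_n-x\|\ge1-\sqrt s>0\quad\text{for every }x\in H.$$

**Proof.** The distances in (8) are at most $3$, so (8) implies $\|x_n-w_j\|^2\le\|x_m-w_j\|^2+6\eta_j$. In particular, $\|x_{n_i}-w_i\|^2\le\|x_0-w_i\|^2+6\eta_i$. Also,
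$$\|x-w_{j+1}\|^2=\|x-w_j\|^2+2\langle x,d_j\rangle\qquad(x\in H).$$
Using (7), we obtain
$$\|x_n-w_{j+1}\|^2\le\|x_{n_j}-w_j\|^2+2\eta_j+6\eta_{j+1}\qquad(n_j\le n\le n_{j+1}).$$
By induction, the left side is at most $s$ for all $j\ge i$. Since $\|x-w_j\|^2\to\|x\|^2+1$ for every $x$, the conclusion follows. □

For a given sequence $(\eta_j)$, the points $x_0$ satisfying the condition $s<1$ for some $i$ form an open set $U\subset\mathbb B_2$. For each $\lambda\in(0,1]$, this set contains $\lambda w_i$ for all large $i$. Hence $0\in\overline U$.

## 3. Main results

We begin with the sufficiency of (T).

**Theorem 1.** *If $(A,B)$ satisfies (T) and $\sum(\|e_n\|+\|e_n'\|)<\infty$, then for every $x_0$ the sequences generated by (1) converge strongly to a point of $F$.*

**Proof.** Without errors, $(x_n)$ converges strongly by Lemma 2(iii) and (T).

In general, restart the iteration without errors from $x_m$ at time $m$. The resulting sequence converges strongly to a point of $F$. By nonexpansivity, it stays within $\sum_{n\ge m}(\|e_n\|+\|e_n'\|)$ of $(x_n)$. As $m$ is arbitrary, $(x_n)$ is a Cauchy sequence, and its limit $p$ lies in $F$. Finally, $\|y_n-p\|\le\|x_n-p\|+\|e_n\|$. □

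**Remark 1.** Condition (C) clearly implies (T), and it holds if $A$ or $B$ is strongly monotone or has a compact resolvent. Condition (R) also implies (T), because
$$\|z_k-p\|^2\le\|z_k-p\|\,d(z_k,F)+\langle z_k-p,P_Fz_k-p\rangle .$$
Finally, (T) holds if $F$ has an interior point.

The converse rests on the following construction.

**Proposition 1.** *Assume (N), and let $\varepsilon>0$. There are $\varphi\in\Phi_\varepsilon$ vanishing on $G$ and an open set $U$ with $0\in\overline U$ such that no orbit of $(A,B+\nabla\varphi)$ starting in $U$ converges strongly.*

**Proof.** We may assume that $\varepsilon\le1$. Fix a convex $C^\infty$ function $\psi:\mathbb R\to[0,\infty)$ that vanishes exactly on $(-\infty,0]$, satisfies $\psi',\psi''\le1$, and has bounded derivatives of all positive orders. Such a function is obtained by integrating a bump function twice.

Put $\nu_1=0$. For $j\ge2$, define recursively
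$$t_j=\delta_j\min\{\varepsilon,1/\Lambda(\nu_{j-1})\},$$
and choose an integer $\nu_j>\nu_{j-1}$ with
$$b(\nu_j-\nu_{j-1})\,t_j\,\psi(\delta_j)>2. \tag{9}$$
Put $\tau_j=\delta_j/\Lambda(\nu_j)$. Then $\sum_jt_j\le\varepsilon$ and $\sum_{i>j}t_i\le\tau_j$.

Only now do we choose the orthonormal sequence $(f_k)$. Each $f_k$ occurs in finitely many of the vectors $w_j,d_j$. So (N), (3) and Lemma 1 allow us to arrange that
$$r(w_j)\le\tau_j,\qquad\omega(d_j)\le\delta_j^2\qquad(j\ge2).$$

Let $q_j=P_Gd_j$ and $a_j=d_j-q_j$. Since $0\in G$, both vectors lie in $\mathbb B_1$, and $\|q_j\|^2\le\langle d_j,q_j\rangle\le\delta_j^2$. For $z\in G$ we have $\langle a_j,z\rangle\le\langle a_j,q_j\rangle\le\delta_j$. Together with (6), this shows that
$$\langle a_j,x\rangle\le\xi_j:=\tfrac12\|d_j\|^2+\delta_j\qquad\text{for }x\in G\cup\{w_i:i\ge j\}. \tag{10}$$
Define
$$\varphi(x)=\sum_{j\ge2}t_j\,\psi(\langle a_j,x\rangle-\xi_j),\qquad B'=B+\nabla\varphi .$$
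The series converges uniformly on bounded sets, and all its differentiated series converge uniformly. Hence $\varphi\in\Phi_\varepsilon$. By (10), $\varphi$ vanishes on $G$, and
$$\|\nabla\varphi(w_j)\|\le\sum_{i>j}t_i\le\tau_j .$$

Let $(x_n)$ be an orbit of $(A,B')$ with $x_0\in\mathbb B_2$. It stays in $\mathbb B_2$, since $0$ is a solution. We have $y_n-x_{n+1}\in\gamma_nB'x_{n+1}$, and $0\in B0$, and $\varphi(0)=0$. Therefore
$$2\gamma_n\varphi(x_{n+1})\le2\langle y_n-x_{n+1},x_{n+1}\rangle\le\|x_n\|^2-\|x_{n+1}\|^2 .$$
Thus $b\sum_{n\ge1}\varphi(x_n)\le2$. By (9), some $n_j\in(\nu_{j-1},\nu_j]$ satisfies $\varphi(x_{n_j})<t_j\psi(\delta_j)$. This forces $\langle a_j,x_{n_j}\rangle<\xi_j+\delta_j$. Hence (7) holds with
$$\eta_j=\tfrac12\|d_j\|^2+4\delta_j .$$

To check (8), let $q\in H$ and $u=J^B_1q$. Then $u=J^{B'}_1(q+\nabla\varphi(u))$, so
$$r_{B'}(q)\le r_B(q)+\|\nabla\varphi(u)\|\le2r_B(q)+\|\nabla\varphi(q)\| .$$
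It follows that $r_A(w_j)+r_{B'}(w_j)\le3\tau_j$. Lemma 2(ii), applied to $(A,B')$ with $\nu=\nu_j$, now gives (8).

The sequence $(\eta_j)$ is summable and does not depend on $x_0$. Lemma 5 completes the proof. □

**Theorem 2.** *The following statements are equivalent.*

(a) *The pair $(A,B)$ satisfies (T).*

(b) *For every $\varphi\in\Phi$ vanishing on $F$, all orbits of $(A,B+\nabla\varphi)$ converge strongly.*

(c) *There is $\varepsilon>0$ such that, for every $\varphi\in\Phi_\varepsilon$ vanishing on $F$, all orbits of $(A,B+\nabla\varphi)$ converge strongly.*

*All the pairs in (b) and (c) have solution set $F$.*

**Proof.** By Lemma 3, the perturbed pairs have solution set $F$ and inherit (T). So (a) implies (b) by Theorem 1, and (b) clearly implies (c). If (a) fails, then (c) fails by Lemma 4 and Proposition 1 with $G=F$. □

**Theorem 3.** *Statements (a)–(c) of Theorem 2 remain equivalent if (T) is replaced by (C), and "vanishing on $F$" is replaced by "vanishing at some point of $F$".*

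**Proof.** By Lemma 3, the perturbed pairs have a solution and inherit (C). So Theorem 1 applies to them. If (C) fails, use Lemma 4 and Proposition 1 with $G=\{0\}$. □

**Remark 2.** The failure does not become small with $\varepsilon$. By Lemma 5, the orbit starting at $w_i$, with $i$ large, stays at distance at least $1/2$ from its weak limit. In the original coordinates this distance is $\rho/2$, where $\rho$ is the number in the proof of Lemma 4.

**Remark 3.** For constant parameters $\beta,\gamma$, Theorems 2 and 3 also cover pairs without common zeros, as studied in [17], provided that $J^B_\gamma J^A_\beta$ has a fixed point $p$. Put
$$v=p-J^A_\beta p,\qquad\tilde Ax=A(x-v)-v/\beta,\qquad\tilde B=B+v/\gamma .$$
Then $J^{\tilde A}_\beta=J^A_\beta+v$ and $J^{\tilde B}_\gamma=J^B_\gamma(\cdot-v)$. So $(\tilde A,\tilde B)$ has the same orbits as $(A,B)$, and this remains true after adding $\nabla\varphi$ to the second operators. The point $p$ solves $(\tilde A,\tilde B)$. By Lemma 2(iii), the solution set of this pair is therefore the whole fixed point set of $J^B_\gamma J^A_\beta$.

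For many solution sets, (T) reduces to bounded regularity.

**Corollary 1.** *Suppose that $F=F_0+V$, where $V$ is a closed subspace and $F_0\subset V^\perp$ is a convex set whose bounded closed subsets are compact. This holds, in particular, if $F$ is finite-dimensional or affine. Then (T), and hence each statement of Theorem 2, is equivalent to (R).*

**Proof.** By Remark 1, it suffices to show that (T) fails when (R) fails. Let $(z_k)$ be approximating with $d(z_k,F)\ge\delta>0$. Write $z_k=v_k+z_k'$ with $v_k\in V$ and $z_k'\in V^\perp$, and put $q_k=P_{F_0}z_k'$.

The point $m_k=\frac12(z_k'+q_k)\in V^\perp$ is the midpoint of $z_k$ and the solution $q_k-v_k$. By Lemma 1(iii), $(m_k)$ is approximating. Also, $d(m_k,F)\ge\delta/2$. A subsequence converges weakly to some $p\in F\cap V^\perp$. It is transversal at $p$, since $m_k-p\perp V$ and bounded subsets of $F_0$ are relatively compact. It does not converge strongly. □

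## 4. The case when $B$ is a normal cone

In this section $B=N_D$ and $F=D\cap A^{-1}(0)$. We perturb the problem by shrinking $D$ to a closed convex set $K$, so that the orbits satisfy
$$x_{n+1}=P_KJ^A_{\beta_n}x_n .$$
No gradient is now available to push an orbit along the path, so $A$ itself must do this. We lift the points of the path off $F$, in directions supplied by the following hypothesis, which accompanies (N).

**(L)** There is a convex set $D_0\subset D\cap\mathbb B_1$, containing $0$ and all $h_m$, with the following property. For every finite $S\subset D_0$ and every $\kappa\in(0,1]$, there are $u\in\kappa D_0$ and $\ell\in H$ such that
$$\langle\ell,u\rangle=1,\qquad\langle\ell,\cdot\rangle\le\kappa\ \text{ on }F\cap\mathbb B_2,\qquad\langle\ell,\cdot\rangle\ge-\kappa\ \text{ on }S\cup(G\cap\mathbb B_4).$$

**Proposition 2.** *Assume (N) and (L). There are a closed convex set $K$ with $G\subset K\subset D$ and an open set $U$ with $0\in\overline U$ such that no orbit of $(A,N_K)$ starting in $U$ converges strongly. If $G=\{0\}$, then $K$ is bounded.*

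**Proof.** *Step 1: the choices.* We choose vectors $u_j,g_k\in D_0$, called *generators*, together with some auxiliary data. Put $\nu_2=1$, and write $\tau_j=\delta_j/\Lambda(\nu_j)$ once $\nu_j$ is known. For $k=1,2,\dots$, we first treat the indices $j\in E_k$ in increasing order, and then choose $g_k$ and $f_k$.

At index $j$, apply (L) with $S$ equal to the set of generators chosen so far. Take $\kappa\le\tau_j$ so small that $\kappa\|\ell_i\|\le\delta_i$ for all $i<j$. This gives $u_j$ and $\ell_j$. By weak compactness and Lemma 1(ii), there is $\sigma_j>0$ such that
$$x\in D\cap\mathbb B_2,\quad r_A(x)\le\sigma_j\quad\Longrightarrow\quad\langle\ell_j,x\rangle\le2\delta_j. \tag{11}$$
We take $(\sigma_j)$ nonincreasing. Then choose an integer $\nu_{j+1}$ with
$$b^2\sigma_j^2(\nu_{j+1}-\nu_j)>4. \tag{12}$$

After the last index $j$ of $E_k$, use (N) and (3) to choose $g_k=h_m$, with $m$ large, and a unit vector $f_k$. We require $f_k$ to be orthogonal to $f_1,\dots,f_{k-1}$ and to all earlier generators, and
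$$\|f_k-g_k\|\le\tau_j,\quad r_A(2g_k)\le\tau_j^2,\quad\omega(f_k)\le\delta_j,\quad|\langle\ell_i,g_k\rangle|\le\delta_i\ \ (i\le j). \tag{13}$$
These choices ensure that, for every $i$,
$$\langle\ell_i,\cdot\rangle\ge-\delta_i\quad\text{on }G\cap\mathbb B_4\text{ and at every generator other than }u_i. \tag{14}$$

*Step 2: the set $K$.* Define $w_j,d_j$ by (4). For $j=2^k+i\in E_k$, put
$$c_j=\cos(i\theta_k)g_k+\sin(i\theta_k)g_{k+1}+u_j .$$
Since $2g_k,2g_{k+1}\in D$ and $0\in D$, the sum of the first two terms lies in $\frac34D$. Also $u_j\in\frac14D$. Hence $c_j\in D$. The sequence $(\tau_j)$ decreases, so (13) and Lemma 1 give
$$\|c_j-w_j\|\le3\tau_j,\qquad r_A(c_j)\le4\tau_j. \tag{15}$$
In particular, $\|c_j\|\le2$ and $c_j\rightharpoonup0$.

Let $K$ be the closed convex hull of $G\cup\{c_j:j\ge2\}$. Then $G\subset K\subset D$, and $K$ is bounded if $G=\{0\}$. The convex set
$$K_0=\Big\{\sum_i\mu_ic_i:\ \mu_i\ge0,\ \sum_i\mu_i\le1\Big\}$$
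is weakly sequentially compact. Indeed, as $c_i\rightharpoonup0$, coordinatewise convergence of the coefficients implies weak convergence of the sums. Thus $G+K_0$ is closed and convex, and so $K\subset G+K_0$.

*Step 3: the early weights become small.* Let $(x_n)$ be an orbit of $(A,N_K)$ with $x_0\in\mathbb B_2$. Then $x_n\in K\cap\mathbb B_2$ for $n\ge1$. Put $n_2=1$. For $j\ge3$, Lemma 2(i) and (12) give $n_j\in(\nu_{j-1},\nu_j]$ with $r_A(x_{n_j})\le\sigma_{j-1}$.

Fix $j$, and write
$$x_{n_j}=z+\sum_i\mu_ic_i,\qquad z\in G\cap\mathbb B_4,$$
with coefficients as in the definition of $K_0$. Let $i<j$. By (14), we have $\langle\ell_i,c_i\rangle\ge1-2\delta_i$, and $\langle\ell_i,c_m\rangle\ge-3\delta_i$ for $m\ne i$. Then (11) gives
$$2\delta_i\ge\langle\ell_i,x_{n_j}\rangle\ge\mu_i-4\delta_i .$$
Hence $\mu_i\le6\delta_i$ for all $i<j$.

*Step 4: shadowing.* By (13), $\langle z,d_j\rangle\le4\omega(d_j)\le8\delta_j$. For $i\ge j$, (6) and (15) give $\langle c_i,d_j\rangle\le\frac12\|d_j\|^2+3\delta_j$. Together with Step 3, this proves (7) with
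$$\eta_j=\tfrac12\|d_j\|^2+11\delta_j+6\sum_{i<j}\delta_i\,|\langle c_i,d_j\rangle| .$$

If $i\in E_k$, then $c_i\perp f_l$ for all $l\ge k+2$. So among the indices $j>i$, only those in $E_k\cup E_{k+1}$ can give $\langle c_i,d_j\rangle\ne0$. By (5),
$$\sum_{j>i}|\langle c_i,d_j\rangle|\le2\pi .$$
Thus $(\eta_j)$ is summable, and it does not depend on $x_0$.

Finally, apply Lemma 2(ii) to $(A,N_K)$ with $q=c_j\in K$ and $\nu=\nu_j$. By (15),
$$\|x_n-w_j\|\le\|x_m-w_j\|+6\tau_j+4\delta_j\qquad(m\le n\le n_j).$$
Since $6\tau_j+4\delta_j\le\eta_j$, this gives (8), and Lemma 5 applies. □

**Theorem 4.** *The pair $(A,N_D)$ satisfies (T) if and only if all orbits of $(A,N_K)$ converge strongly for every closed convex set $K$ with $F\subset K\subset D$.*

**Proof.** Each such pair has solution set $F$. It inherits (T), because $d(\cdot,D)\le d(\cdot,K)$. So Theorem 1 gives one implication.

If (T) fails, we may assume (N) with $G=F$. Take $D_0=D\cap\mathbb B_1$. Given $S$ and $\kappa$, put $u=\kappa h_m$ and $\ell=h_m/\kappa$. Then $\langle\ell,u\rangle=1$. For large $m$, we have $|\langle\ell,\cdot\rangle|\le\kappa$ on $S\cup(F\cap\mathbb B_4)$. Thus (L) holds, and Proposition 2 applies. □

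We now allow subsets of $D$ that lose some solutions. The relevant interior point condition is the following.

**(I)** There is $q\in F$ such that $D-q\subset\operatorname{cone}(F-q)$.

In other words, every segment from $q$ to a point of $D$ begins inside $F$.

**Theorem 5.** (a) *If $(A,N_D)$ satisfies (I) or (C), then all its orbits converge strongly.*

(b) *If it satisfies neither, there is a bounded closed convex set $K\subset D$, meeting $A^{-1}(0)$, such that the orbits of $(A,N_K)$ converge weakly but not strongly for a nonempty open set of starting points.*

*Consequently, all orbits of $(A,N_K)$ converge strongly for every closed convex $K\subset D$ meeting $A^{-1}(0)$ if and only if every such pair $(A,N_K)$ satisfies (I) or (C).*

**Proof.** (a) By Theorem 1 and Remark 1, it suffices to show that (I) implies (T). Let $(z_k)$ be transversal at $p$. We may assume that $z_k\in D$. Choose $R$ so that $W=D\cap(q+\mathbb B_R)$ contains $p$ and all $z_k$.

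By (I), $W$ is the union of the closed sets
$$W_m=\{x\in W:q+(x-q)/m\in F\},\qquad m\ge1 .$$
By Baire's theorem, some $W_m$ has an interior point $x^*$ relative to $W$. Since $W$ is bounded and convex, $x^*+\lambda(W-x^*)\subset W_m$ for some $\lambda>0$. Hence there is a map
$$\Theta:W\to F,\qquad\Theta(x)=\Theta(p)+\frac\lambda m(x-p). \tag{16}$$
Its range is bounded, so transversality gives
$$\frac\lambda m\|z_k-p\|^2=\langle z_k-p,\Theta(z_k)-\Theta(p)\rangle\to0 .$$

(b) By Lemma 4, we may assume (N) with $G=\{0\}$. Put $\Gamma=\operatorname{cone}F$, and let $Y$ be the subspace $\Gamma-\Gamma$. After passing to a subsequence of $(h_m)$, we shall find a convex set $D_0\subset D\cap\mathbb B_1$, containing $0$ and all $h_m$, such that
$$D_0\not\subset\Gamma-\operatorname{cone}S\qquad\text{for every finite }S\subset D_0. \tag{17}$$

*Case 1: $D\subset Y$.* Take $D_0=D\cap\mathbb B_1$, and suppose that (17) fails for some $S$. Then $D\subset\Gamma-\operatorname{cone}S$. Write each $x\in S$ as $a_x-a'_x$ with $a_x,a'_x\in\Gamma$, and put $a=\sum_{x\in S}a_x$. Then $-S\subset\Gamma-a$, so $D\subset\Gamma+\mathbb Ra$.

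Choose a positive multiple $q$ of $a$ with $2q\in F$. The convex cone $\operatorname{cone}(F-q)$ contains $q$ and $-q$, and therefore contains $F$. So it contains $\Gamma+\mathbb Rq$, and hence $D-q$. This is (I), a contradiction.

*Case 2: $D\not\subset Y$.* There is a linear functional $\chi$ on $H$, possibly discontinuous, that vanishes on $Y$ but not on $D$. After passing to a subsequence and possibly changing the sign of $\chi$, we can arrange that $\chi(h_m)\ge0$ for all $m$, and that $\chi(v)>0$ for some $v\in D\cap\mathbb B_1$. Indeed, if $\chi(h_m)\ne0$ infinitely often, keep infinitely many terms of one sign and let $v$ be one of them. Otherwise keep the terms with $\chi(h_m)=0$, and take any $v\in D\cap\mathbb B_1$ with $\chi(v)\ne0$.

Put $D_0=\{x\in D\cap\mathbb B_1:\chi(x)\ge0\}$. For finite $S\subset D_0$, we have $\chi\le0$ on $\Gamma-\operatorname{cone}S$. Since $\chi(v)>0$, (17) holds.

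We now verify (L). Given $S$ and $\kappa$, take $v\in D_0\setminus(\Gamma-\operatorname{cone}S)$ and put $u=\kappa v$. The set
$$Z=(F\cap\mathbb B_2)-\operatorname{conv}(S\cup\{0\})$$
is closed and convex, contains $0$, and does not contain $\kappa u$. So there is $\ell\in H$ with
$$0\le\sup_{z\in Z}\langle\ell,z\rangle<\kappa\langle\ell,u\rangle .$$
Normalize $\ell$ so that $\langle\ell,u\rangle=1$. Since $Z$ contains $F\cap\mathbb B_2$ and $-S$, this gives (L). Proposition 2 and Lemma 2(iii) now prove (b).

The last assertion follows by applying (a) and (b) with $K$ in place of $D$. □

**Remark 4.** Condition (I) need not pass to subsets, so it may hold for $D$ even though $D$ contains a counterexample. If $H$ is infinite-dimensional, $D=H$, and $A$ is the normal cone of a closed hyperplane, then both (I) and (C) fail. In that case Theorem 5(b) recovers Hundal's negative answer.

**Example 1.** Condition (T) is strictly weaker than (R), even for two sets. Let the vectors $f_k,f_k'$ $(k\ge1)$ form an orthonormal system, and put
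$$D=\overline{\operatorname{conv}}\{0,\,2f_k:k\ge1\},\qquad K_1=\overline{\operatorname{conv}}\{0,\,f_k,\,2f_k+f_k'/k:k\ge1\},\qquad A=N_{K_1}.$$
Then $F=\frac12D$, so (I) holds with $q=0$, and hence so does (T). But $r(2f_k)\le1/k$ and $d(2f_k,F)=1$, so (R) fails.

## 5. Applications to feasibility problems and variational inequalities

For two closed convex sets, Theorem 4 and Corollary 1 give a converse to the theorem of Bauschke and Borwein whenever the intersection is finite-dimensional or affine. In the setting of von Neumann's theorem, the result reads as follows.

**Corollary 2.** *Let $V_1,V_2$ be closed subspaces of $H$. Alternating projections between $V_1$ and $K$ converge strongly, for every starting point and every closed convex $K$ with $V_1\cap V_2\subset K\subset V_2$, if and only if $V_1^\perp+V_2^\perp$ is closed.*

**Proof.** Two closed subspaces satisfy (R) if and only if $V_1^\perp+V_2^\perp$ is closed; see [18] or [15, Lemma 1.1]. Apply Corollary 1 and Theorem 4. □

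If both sets may shrink, compactness is the only condition that remains.

**Corollary 3.** *Let $K_1,K_2$ be closed convex sets with nonempty intersection. Alternating projections converge strongly, from every starting point, for all intersecting closed convex subsets $K_1'\subset K_1$ and $K_2'\subset K_2$ if and only if $(N_{K_1},N_{K_2})$ satisfies (C).*

**Proof.** Condition (C) passes to subsets, so it is sufficient. Suppose that it fails. If (I) also fails for $A=N_{K_1}$ and $D=K_2$, apply Theorem 5(b).

Suppose that (I) holds. The argument giving (16) shows that $F=K_1\cap K_2$ contains a homothetic copy of every bounded subset of $K_2$. So $F$ contains a bounded sequence with no strongly convergent subsequence. After translating and passing to a subsequence, we have $0\in F$, $z_k\in F$, $z_k\rightharpoonup0$ and $\inf_k\|z_k\|>0$. Put
$$K_1'=\{z\in F:\langle z,z_1\rangle=\tfrac12\|z_1\|^2\}.$$
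For large $k$, this set contains a point $\lambda_kz_1+(1-\lambda_k)z_k$, where $\lambda_k\to\frac12$. Hence $(N_{K_1'},N_F)$ violates (C). It also violates (I), because $F$ is not contained in the hyperplane defining $K_1'$. Apply Theorem 5(b) with $D=F$. □

In [12], the method is applied to an elliptic problem with a sign constraint on a bounded domain, where the resolvent is compact. Our results identify exactly what is needed for the Dirichlet Laplacian on an arbitrary open set.

**Example 2.** Let $\Omega\subset\mathbb R^N$ be nonempty and open, and let $H=L^2(\Omega)$. Let $A=-\Delta$ with Dirichlet boundary conditions, and let $D$ be the cone of nonnegative functions. Then $F=\{0\}$. For a closed convex set $K$ with $0\in K\subset D$, the variational inequality
$$u\in K\cap\operatorname{dom}A,\qquad\langle-\Delta u,v-u\rangle\ge0\quad\text{for all }v\in K$$
has the unique solution $u=0$. The method becomes
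$$y_n-\beta_n\Delta y_n=x_n,\quad y_n\in H^1_0(\Omega),\qquad x_{n+1}=P_Ky_n .$$

*This scheme converges in $L^2(\Omega)$ for every such $K$ and every $x_0$ if and only if Poincaré's inequality holds in $H^1_0(\Omega)$.*

Indeed, Poincaré's inequality makes $A$ strongly monotone, so Theorem 1 applies. If the inequality fails, there are $u_k\in H^1_0(\Omega)$ with $\|u_k\|=1$ and $\|\nabla u_k\|\to0$. Replacing $u_k$ by $|u_k|$, we may assume that $u_k\in D$. Since $J^A_1u_k$ minimizes $\|\nabla v\|^2+\|v-u_k\|^2$ over $H^1_0(\Omega)$, we have
$$r_A(u_k)\le\|\nabla u_k\|\to0 .$$
Thus (R) fails, and Corollary 1 and Theorem 4 provide a set $K$ for which some orbit converges only weakly. This happens, for example, when $\Omega=\mathbb R^N$.
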